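# Tight minimum-cut size bounds for completion functions of mixed-integer bipartite covers

Claude

*Autonomous unpublished manuscript*

January 2027 (research note)

**Abstract**

Fixing the integer coordinates of a mixed-integer bipartite cover and minimizing over the others defines its completion function. We ask whether, on a unit cube where it is finite, this is the minimum-cut function of a small network with the integer coordinates as terminals. For $n$ vertices and demand denominator $k$, the classical threshold expansion uses at most $nk$ auxiliary nodes. We prove that this is optimal up to a constant: for every power of two $k\ge2$, arbitrarily large instances need $nk/18$. A unit-cost cactus with $12\log_2k+6$ vertices already needs $k$ nodes, and $\Omega(\min\{k,1/\varepsilon\})$ if an additive error $\varepsilon\le1/40$ is allowed. An exponential bound also holds for exact submodular models written as sums of tables. Consequently, the known dual network formulation has optimal worst-case order among integral ones that retain the integer variables. So does the time-expanded network, among static networks with the same feasible supplies. The bounds do not concern arbitrary reductions or general extended formulations.

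## 1 Problem and contribution

Take a bipartite graph with classes $U,V$, edge set $E$ and $n$ vertices, a set $I$ of integer vertices, and rational demands $b$ and costs $c$. Put

$$S=\{x\in\mathbb R^n: x_u+x_v\ge b_{uv}\ (uv\in E),\ x_I\in\mathbb Z^I\},\qquad f(p)=\min\{c^Tx:x\in S,\ x_I=p\}.$$

Kriebel [1] optimizes over $S$ in polynomial time, and Zambelli [2] in strongly polynomial time. Both pass the *completion function* $f$ to general submodular minimization, solving a linear program for each value. When every coordinate is integer, minimum cuts suffice. Can the continuous coordinates be replaced by a few extra nodes in a cut network?

For $p\in\mathbb Z^I$ and $X\subseteq I$, form $p^X$ by adding one on $X\cap U$ and subtracting one on $X\cap V$. If all its values are finite, we call $F(X)=f(p^X)$ a *cube function*.

A *network* is a digraph with nonnegative real capacities. Its nodes are a source, a sink, the terminals $I$ and an auxiliary set $W$. For $A\subseteq I\cup W$, let $g(A)$ be a fixed constant plus the capacity of the arcs leaving $A\cup\{\text{source}\}$. Write $N_\varepsilon(F)$ for the least $|W|$ in a network satisfying

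$$\Big|F(X)-\min_{A\cap I=X}g(A)\Big|\le\varepsilon\qquad\text{for all }X\subseteq I.$$

This is the usual notion of expressibility by cuts [6], with an error allowed. The network need not be efficiently computable.

**Theorem 1.**

*(a) If $k$ is a positive integer and $kb$ is integral, every cube function has $N_0(F)\le nk$.*

*(b) Let $d\ge1$, $t\ge2$, $k=2^d$ and $m=\binom t2$. There is an instance with $n=2t(3d+1)+2m$ vertices, demands in $\frac1k\mathbb Z\cap[0,1]$ and costs in $\{1,t-1\}$, whose cube function on $\{0,1\}^I$ satisfies*

$$N_\varepsilon(F)\ \ge\ mk\,\frac{1-20\varepsilon}{1+44k\varepsilon}\qquad(\varepsilon\ge0).$$

*If $t>d$, then $N_0(F)\ge nk/18$. If $t=2$, the graph is a cactus, all costs are one, and $N_0(F)\ge k=2^{(n-6)/12}$.*

Terms of higher order and variables with more labels do not remove the exponential growth.

**Theorem 2.** *For $k=2^d$, $d\ge1$, there is a unit-cost instance with $18d+8$ vertices and demands in $\frac1k\mathbb Z$ that has a cube function $F$ with the following property. Let $L$ be a finite product of finite chains, and let $g:2^I\times L\to\mathbb R\cup\{+\infty\}$ be submodular with $F(X)=\min_{\ell\in L}g(X,\ell)$ for all $X$. If $g$ is a sum of functions, each given by its table of values on some of the variables, then the tables have at least $k$ entries in total.*

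Part (a) of Theorem 1 is essentially due to Conforti, Di Summa, Eisenbrand and Wolsey [3]. Close relatives are the time expansion of Ford and Fulkerson [4] and the unfolding of weighted matching by Kao, Lam, Sung and Ting [5]. It is shown in [3] that exponentially many fractional parts can occur, which limits that particular construction. Zambelli [2, §4] asks whether a reduction to a minimum-cost flow problem of polynomial size exists. Section 6 rules this out for integral dual network formulations that keep the integer variables.

Exponential lower bounds on auxiliary size are known for quadratizations [7] and mimicking networks [8, 9]. They rest on families with exponentially many free parameters, whereas our functions have short explicit descriptions. We borrow two ideas. Živný, Cohen and Jeavons [6, Theorem 3.6] derive cut inequalities from maps that preserve weight and do not increase Hamming distance; Lemma 5 uses such a map, defined on all but one input. Inequality (3) is a standard tool in arguments about common information [10]. The contribution is the construction and the method of counting auxiliary nodes.

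## 2 Unit cubes and the threshold network

Set $y_u=x_u$ on $U$ and $y_v=-x_v$ on $V$. The cover constraints then form a *dual network system*, meaning a system of inequalities $y_u-y_v\ge b_{uv}$, possibly with bounds on single variables. The next statement gives Theorem 1(a). We include its proof because Section 6 uses it with $k=1$.

**Lemma 3.** *Consider a dual network system with variables indexed by $I\cup C$ and right-hand sides in $\frac1k\mathbb Z$. Let $p\in\mathbb Z^I$, and suppose that $F(X)=\min\{a^Ty: y\text{ feasible},\ y_I=p+\mathbf 1_X\}$ is finite for all $X\subseteq I$. Then $N_0(F)\le k|C|$.*

*Proof.* By total unimodularity, each of these programs has an optimum with entries in $\frac1k\mathbb Z$. Choose such optima $y^0$ for $\emptyset$ and $z$ for $X$. For $\theta\in\{0,1\}$, the points $z\wedge(y^0+\theta\mathbf 1)$ and $(z-\theta\mathbf 1)\vee y^0$ are feasible and sum to $z+y^0$. One has integer part $p$ and the other $p+\mathbf 1_X$, so both are optimal. Applying this with $\theta=0$ and then $\theta=1$ gives an optimum for $X$ between $y^0$ and $y^0+\mathbf 1$.

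For $1\le j\le k$, let node $(v,j)$ stand for $y_v\ge y^0_v+j/k$, and give it weight $a_v/k$. For $v\in I$, merge these $k$ nodes into the terminal $v$. Feasibility is expressed by three kinds of condition:

1. For $j>1$, node $(v,j)$ implies $(v,j-1)$.
2. If $y_u-y_v\ge b_{uv}$ has slack $\delta/k$ at $y^0$, then $(v,j)$ implies $(u,j-\delta)$ for $j>\delta$.
3. A node that violates an upper bound is forbidden.

Arcs of large capacity enforce these conditions. Source and sink arcs, together with the constant, realize the weights. $\square$

For a cover with continuous vertices $C$, round the demands up to multiples of $1/k'$. This changes $F$ by at most $c(C)/k'$, since raising every continuous coordinate by $1/k'$ restores feasibility. Thus $N_\varepsilon(F)\le|C|\lceil c(C)/\varepsilon\rceil$ when $\varepsilon,c(C)>0$. For $t=2$, small $\varepsilon$ and $k\approx1/\varepsilon$, the error dependence in Theorem 1(b) is therefore tight within a factor $O(\log^2(1/\varepsilon))$.

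## 3 Selectors and exact completion values

Let $k=2^d$. We build a bipartite graph $H$ with integer edge weights $w$, calling its two sides *buyers* and *items*.

A *selector* has items $v_0,\dots,v_d$, with *root* $v_0$, and buyers $u_j^0,u_j^1$ for $1\le j\le d$. Its edges and their weights are

$$w(u_j^\beta v_{j-1})=k,\qquad w(u_j^\beta v_j)=k-\beta2^{j-1}\qquad(\beta\in\{0,1\}).$$

It is a chain of $d$ four-cycles.

Take $t$ selectors and a nonempty family $\mathcal Q$ of nonempty subsets of $\{1,\dots,t\}$. For each $q\in\mathcal Q$, add a buyer $q$, called a *probe*, joined with weight $k$ to the roots of the selectors in $q$. Let $\mu$ be the largest number of probes at one root. Probes have cost $c_v=1$, and all other vertices have cost $c_v=\mu$.

Let $B$ be the set of buyers. For $X\subseteq B$, let $\nu(X)$ be the maximum weight of a fractional matching in $H-X$ that loads each vertex $v$ by at most $c_v$. By duality,

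$$\nu(X)=\min\Big\{\sum_vc_vz_v:\ z\ge0,\ z_u+z_v\ge w_{uv}\text{ for every edge of }H-X\Big\}.$$

**The cover instance.** Put the buyers in $U$ and the items in $V$. Make all of them continuous, with demands $w/k\le1$. To each vertex $v$ of $H$, attach a pendant integer vertex $v'$ of cost $c_v$ by an edge of demand one. The instance has $2t(3d+1)+2|\mathcal Q|$ vertices.

Its cube function $F$ is based at the point that is one on buyer pendants and zero on item pendants, so the cube is $\{0,1\}^I$. If $x_{v'}=1$, the pendant edge requires only $x_v\ge0$. If $x_{v'}=0$, it requires $x_v\ge1$, which covers every edge at $v$. Hence, when the zero pendants are exactly those of $X\subseteq B$, the completion value is $c(H)+\nu(X)/k$.

Define $N_\eta(\nu)$ as before, with terminal set $B$. Merging the item pendants with the source and rescaling gives

$$N_\varepsilon(F)\ge N_{k\varepsilon}(\nu).\tag{1}$$

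**States.** For $1\le\sigma\le k$, write $k-\sigma=\sum_j\beta_j2^{j-1}$ in binary. Let $P_i(\sigma)$ consist of the buyers $u_j^{1-\beta_j}$, $1\le j\le d$, of selector $i$. Put $P_i(0)=\emptyset$. Also put $\phi(0)=\mu(d+1)k$, and $\phi(\sigma)=\mu dk$ for $\sigma\ge1$.

**Lemma 4.** *For $\sigma_1,\dots,\sigma_t\in\{0,\dots,k\}$ and $R\subseteq\mathcal Q$,*

$$\nu\Big(R\cup\bigcup_iP_i(\sigma_i)\Big)=\sum_i\phi(\sigma_i)+\sum_{q\in\mathcal Q\setminus R}\max_{i\in q}\sigma_i .$$

*Proof.* We exhibit a matching and a cover of this value. Each remaining probe $q$ sends one unit to the root of a selector $i\in q$ with largest $\sigma_i$, and we set $z_q=\sigma_i$. Consider a selector in state $\sigma$ whose root receives $\lambda\le\mu$ such units.

If $\sigma=0$, put $\mu$ units on each edge $u_j^0v_j$ and $\mu-\lambda$ units on $u_1^1v_0$. Set $z=k$ on the items and $z=0$ on the buyers.

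If $\sigma\ge1$, the remaining buyers are $u_j=u_j^{\beta_j}$. Put $\mu-\lambda$ units on each $u_jv_{j-1}$ and $\lambda$ units on each $u_jv_j$. Set $z_{v_j}=\sum_{l>j}\beta_l2^{l-1}$ and $z_{u_j}=k-z_{v_{j-1}}$. These values are nonnegative and cover every remaining edge of the selector with equality.

In both cases the selector's cover costs $\phi(\sigma)$. Its root has value $k-\sigma$, so all probe edges are covered. Its matching has weight $\phi(\sigma)-\lambda(k-\sigma)$, which becomes $\phi(\sigma)+\lambda\sigma$ when the $\lambda$ probe units are added. Summing over the selectors gives the stated value for both solutions. $\square$

## 4 A four-cut inequality and the node count

The following inequality is the only property of networks that we use beyond submodularity.

**Lemma 5.** *Let $A_0,\dots,A_3$ be sets of nodes other than the source and sink, with $A_1\cap A_2\cap A_3\subseteq A_0$. Put $A_0'=A_0\cup A_1\cup A_2\cup A_3$ and*

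$$A_1'=A_1\cap(A_3\cup A_0),\quad A_2'=A_2\cap(A_1\cup A_0),\quad A_3'=A_3\cap(A_2\cup A_0).$$

*Then $\sum_{i=0}^3g(A_i')\le\sum_{i=0}^3g(A_i)$.*

*Proof.* Record a node's membership in $A_0,\dots,A_3$ by a pattern $\alpha\in\{0,1\}^4$. The source has pattern $1111$ and the sink $0000$. Only $0111$ is excluded, and the permitted patterns are closed under $\wedge$. The displayed formulas define a monotone map $\Phi$ on patterns.

On permitted patterns, $\Phi$ preserves the number $|\alpha|$ of ones. Indeed, it fixes $0000$ and every pattern with $\alpha_0=1$. In the remaining cases $(\alpha_1,\alpha_2,\alpha_3)$ is nonconstant, so exactly one of its ones is cyclically preceded by a zero. The map deletes that one and sets coordinate $0$ to one.

An arc with tail pattern $\alpha$ and head pattern $\gamma$ leaves $|\alpha|-|\alpha\wedge\gamma|$ of the old cuts. The number of new cuts that it leaves is

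$$|\Phi(\alpha)|-|\Phi(\alpha)\wedge\Phi(\gamma)|\le|\alpha|-|\Phi(\alpha\wedge\gamma)|=|\alpha|-|\alpha\wedge\gamma|.$$

Multiply by the capacities and add. $\square$

**Proposition 6.** *If $\mathcal Q$ consists of $m$ distinct pairs, then $N_\eta(\nu)\ge m(k-20\eta)/(1+44\eta)$.*

*Proof.* Fix a network representing $\nu$ with error $\eta$. We measure a set of auxiliary nodes by the cost of forcing it onto the source side. We then build a set of cost about $mk$ in steps that each cost about one.

*The forcing cost.* For $Z\subseteq B\cup W$, define

$$G(Z)=\min\{g(A):A\supseteq Z,\ A\cap B=Z\cap B\}.$$

Taking unions and intersections of minimizers shows that $G$ is submodular. It does not decrease when auxiliary nodes are added. For $M\subseteq W$ and $X,Y\subseteq B$, put

$$r(M\mid X)=G(M\cup X)-G(X),\qquad r(M)=r(M\mid\emptyset),$$
$$\Delta(X,Y)=G(X)+G(Y)-G(X\cap Y)-G(X\cup Y).$$

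The function $r$ is nonnegative. It is nondecreasing, submodular and subadditive in $M$, and nonincreasing in $X$. Replacing $G$ by $\nu$ changes $\Delta$ by at most $4\eta$. Submodularity and monotonicity give

$$G(M\cup(X\cap Y))+G(X\cup Y)\le G(M\cup X)+G(M\cup Y).\tag{2}$$

Equivalently,

$$r(M\mid X\cap Y)\le r(M\mid X)+r(M\mid Y)+\Delta(X,Y).\tag{3}$$

*One probe.* Fix a probe, say $q=\{1,2\}$. Assign the *levels* $\sigma,\tau,k$ to the disjoint sets

$$X_1=P_1(\sigma),\qquad X_2=P_2(\tau),\qquad X_3=\{q\}.$$

For $J\subseteq\{1,2,3\}$, write $X_J=\bigcup_{j\in J}X_j$. No other probe meets both selectors. Lemma 4 therefore gives

$$\nu(X_J)=(\text{an affine function of }\mathbf 1_J)+(\text{the largest level in }J),\tag{4}$$

where the largest level in $\emptyset$ is zero. For $\{h,i,j\}=\{1,2,3\}$, it follows that

$$\Delta(X_{hi},X_{hj})\le4\eta\quad\text{if the level of }X_h\text{ is at least that of }X_i\text{ or of }X_j.\tag{5}$$

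Now take $\tau=\sigma\ge1$. Choose sets $D_{12},D_{23},D_{13}$ attaining $G(X_{12}),G(X_{23}),G(X_{13})$, and define

$$M_\sigma=D_{12}\cap D_{23}\cap D_{13}\subseteq W,\qquad M_0=\emptyset.$$

Each $r(M_\sigma\mid X_{ij})$ is zero. By (3) and (5),

$$r(M_\sigma\mid X_h)\le4\eta\qquad(h=1,2,3).\tag{6}$$

Apply Lemma 5 with $(A_1,A_2,A_3)=(D_{12},D_{23},D_{13})$ and with $A_0$ attaining $G(M_\sigma)$. The terminal parts of $A_1',A_2',A_3',A_0'$ are $X_1,X_2,X_3,X_{123}$. Hence

$$r(M_\sigma)\ge G(X_1)+G(X_2)+G(X_3)+G(X_{123})-G(X_{12})-G(X_{23})-G(X_{13})-G(\emptyset).$$

In this combination the affine part of (4) cancels, and the levels contribute $(2\sigma+2k)-(\sigma+2k)$. Thus

$$r(M_\sigma)\ge\sigma-8\eta.\tag{7}$$

This also holds for $\sigma=0$.

*Consecutive levels.* For $\sigma\ge1$, let $X=P_1(\sigma)\cup P_2(\sigma-1)$ and $Y=P_1(\sigma)\cup\{q\}$. By (6) at level $\sigma-1$ and monotonicity in the terminal set, both $r(M_{\sigma-1}\mid X)$ and $r(M_{\sigma-1}\mid Y)$ are at most $4\eta$. By (5), so is $\Delta(X,Y)$. Then (3) gives $r(M_{\sigma-1}\mid P_1(\sigma))\le12\eta$.

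The same holds for selector 2. Adding (6), we obtain

$$r(M_{\sigma-1}\cup M_\sigma\mid P_i(\sigma))\le16\eta\qquad(i=1,2).$$

By (4), $\Delta(P_1(\sigma),P_2(\sigma))\le\sigma+4\eta$. A further use of (3) yields $r(M_{\sigma-1}\cup M_\sigma)\le\sigma+36\eta$. Together with (7), this gives

$$r(M_{\sigma-1}\cup M_\sigma)-r(M_{\sigma-1})\le1+44\eta.\tag{8}$$

*All probes.* Form the union $K$ of the sets $M_\sigma$ over all probes and levels. Add the sets one probe at a time, in increasing order of $\sigma$. When $M_\sigma$ is added, $M_{\sigma-1}$ is already present. Submodularity, monotonicity and (8) show that $r$ increases by at most $1+44\eta$. It increases only if a new node enters, so

$$r(K)\le(1+44\eta)|W|.\tag{9}$$

For the opposite bound, list the probes as $q_1,\dots,q_m$ and put $Y_j=\{q_1,\dots,q_j\}$. Let $M\subseteq K$ be the set $M_k$ belonging to $q_j$. Submodularity of $G$ gives

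$$r(K\mid Y_{j-1})-r(K\mid Y_j)\ge r(M\mid Y_{j-1})-r(M\mid Y_j).\tag{10}$$

By (6), $r(M\mid Y_j)\le r(M\mid\{q_j\})\le4\eta$. Lemma 4 shows that $\nu$ is constant on subsets of $\mathcal Q$, so $\Delta(Y_{j-1},\{q_j\})\le4\eta$. Now (3) and (7) give

$$r(M\mid Y_{j-1})\ge r(M)-8\eta\ge k-16\eta.$$

The right side of (10) is therefore at least $k-20\eta$. Summing over $j$ and using $r(K\mid Y_m)\ge0$, we find $r(K)\ge m(k-20\eta)$. Compare this with (9). $\square$

*Proof of Theorem 1(b).* Let $\mathcal Q$ consist of all pairs, so that $\mu=t-1$, and combine Proposition 6 with (1). If $t>d$, then $n\le7t(t-1)+2t\le18m$. If $t=2$, then $n=12d+6$, and $H$ consists of two chains of four-cycles joined through one probe. $\square$

## 5 Submodular models of higher order

Lemma 5 is special to cuts. A third selector lets us replace it by a rank argument.

*Proof of Theorem 2.* Take $t=3$ and the single probe $\{1,2,3\}$. Then $\mu=1$ and there are $18d+8$ vertices. Fix the item pendants and rescale, so that $g$ is defined on the distributive lattice $2^B\times L$ and represents $\nu$. No table grows.

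Call $A=(X,\ell)$ *optimal for $X$* if $g(A)=\nu(X)$. Call a pair $X,Y$ *modular* if

$$\nu(X)+\nu(Y)=\nu(X\cap Y)+\nu(X\cup Y).$$

For a modular pair, submodularity makes the meet and join of optimal elements optimal for $X\cap Y$ and $X\cup Y$. Nested pairs are modular. In particular, $P_i(\sigma)$ has a greatest optimal element $A_i(\sigma)$.

We claim that $A_1(\sigma)\vee A_2(\tau)$ is optimal for $P_1(\sigma)\cup P_2(\tau)$ whenever $0\le\sigma,\tau\le k$. By symmetry assume $\sigma\ge\tau$. Put $X_1=P_1(\sigma)$, $X_2=P_2(\tau)$ and $X_3=P_3(\tau)$. Lemma 4 gives (4) with levels $\sigma,\tau,\tau$, so any two of $X_{12},X_{13},X_{23}$ form a modular pair.

Choose $D_{ij}$ optimal for $X_{ij}$. Then

$$D_{12}\wedge D_{13}\le A_1(\sigma),\qquad D_{12}\wedge D_{23}\le A_2(\tau),$$

and $D_{13}\vee D_{23}$ is optimal for $X_{123}$. Hence $D=D_{12}\wedge(D_{13}\vee D_{23})$ is optimal for $X_{12}$, and so is $D\vee A_1(\sigma)\vee A_2(\tau)$. Distributivity gives $D\le A_1(\sigma)\vee A_2(\tau)$, which proves the claim.

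Consider the matrix

$$T_{\sigma\tau}=g\big(A_1(\sigma)\vee A_2(\tau)\big)=\phi(\sigma)+\phi(\tau)+\phi(0)+\max\{\sigma,\tau\}.$$

Taking successive differences of rows and then of columns produces the negative of the $k\times k$ identity matrix. So $T$ has rank at least $k$.

Each summand of $g$ contributes a matrix with finite entries to $T$. Row $\sigma$ of that matrix depends only on the restriction of $A_1(\sigma)$ to the summand's variables. Its rank is thus at most the number of entries in the table. Subadditivity of rank finishes the proof. $\square$

For example, a model with $N$ Boolean variables and terms of order at most $h$ can be written with at most $(2N)^h$ table entries. It therefore needs $N\ge k^{1/h}/2$.

## 6 Formulations, flows over time and scope

**Corollary 7.** *Let $S$ be an instance from Theorem 1(b). Suppose that $\operatorname{conv}(S)$ is an affine image of the solution set of a dual network system with integral right-hand sides. Suppose also that each $y_i$, $i\in I$, is itself a variable of that system. Then the system has at least $mk$ further variables.*

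*Proof.* A point of $\operatorname{conv}(S)$ with integral $x_I$ belongs to $S$. Pulling back $c^Tx$ therefore gives the system the completion function $f$, up to a constant. Apply Lemma 3 with denominator one, and then Theorem 1(b). $\square$

The formulation in [3] is of this kind and has $O(nk)$ variables. For $t>d$ its size is optimal in this class up to a constant.

In a network with transit times and one sink, a supply vector is *feasible* if it can be delivered within the time horizon. Hoppe and Tardos [11] decide feasibility by submodular minimization. Fleischer and Skutella [12] obtain small static networks by relaxing the horizon. The next result shows that no small static network describes the feasible supplies exactly.

**Corollary 8.** *Let $k,t,m,n$ be as in Theorem 1(b). There is a single-sink network with at most $n$ nodes, integral transit times and horizon $k$, such that every static network with the same sources, sink and feasible supply vectors has more than $mk$ nodes. For $t=2$, all capacities are one.*

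*Proof.* Direct each edge $uv$ of $H$ from buyer to item, with capacity $\mu$ and transit time $k-w_{uv}$. Feed each buyer $u$ from its own source, and join each item $v$ to the sink. These arcs have transit time zero and capacities $c_u$ and $c_v$.

By Ford and Fulkerson [4], the largest amount deliverable from a set $Y$ of sources is the maximum, over static flows from $Y$, of $k$ times the flow value minus the total transit cost. A path through $uv$ earns $w_{uv}$ per unit, so this maximum is $\nu(B\setminus Y)$.

A static network with the same feasible supplies has the same maximum for each $Y$. Attach a new terminal to each of its sources by an arc of large capacity. By the max-flow min-cut theorem, it now represents $Y\mapsto\nu(B\setminus Y)$, with its old nodes other than the sink as auxiliary nodes. Reversing all arcs and exchanging the two sides of the cut gives a representation of $\nu$. Proposition 6 applies. $\square$

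The time-expanded network has at most $n(k+1)$ nodes, so for $t>d$ it too is optimal up to a constant.

The constant-factor results use costs as large as $t-1$. With unit costs, taking $\mathcal Q$ to be a partition into pairs gives $N_0(F)\ge nk/(12\log_2k+6)$, which leaves a logarithmic gap. Theorem 2 covers exact models only.

Every lower bound here keeps the integer variables, or the sources, as terminals of one fixed model. We do not treat formulations that recover them through a general linear map, or reductions that change internal capacities with $X$. In particular, we prove no bound on general extension complexity or on running time, and we do not settle the question in [2, §4] for unrestricted reductions. No proof relies on computation.

## References

[1] A. Kriebel, *Polynomial-time optimization and exact separation for rational mixed-integer bipartite covers*, research note, 12 October 2026.

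[2] G. Zambelli, *Mixed-integer dual network problems are solvable in strongly polynomial time*, arXiv:2611.14045 (2026).

[3] M. Conforti, M. Di Summa, F. Eisenbrand and L. A. Wolsey, *Network formulations of mixed-integer programs*, Mathematics of Operations Research **34** (2009), 194–209.

[4] L. R. Ford and D. R. Fulkerson, *Constructing maximal dynamic flows from static flows*, Operations Research **6** (1958), 419–433.

[5] M.-Y. Kao, T.-W. Lam, W.-K. Sung and H.-F. Ting, *A decomposition theorem for maximum weight bipartite matchings*, SIAM J. Computing **31** (2001), 18–26.

[6] S. Živný, D. A. Cohen and P. G. Jeavons, *The expressive power of binary submodular functions*, Discrete Applied Mathematics **157** (2009), 3347–3358; theorem numbering as in arXiv:0811.1885.

[7] M. Anthony, E. Boros, Y. Crama and A. Gruber, *Quadratic reformulations of nonlinear binary optimization problems*, Mathematical Programming **162** (2017), 115–144.

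[8] R. Krauthgamer and I. Rika, *Mimicking networks and succinct representations of terminal cuts*, Proceedings of SODA 2013.

[9] N. Karpov, M. Pilipczuk and A. Zych-Pawlewicz, *An exponential lower bound for cut sparsifiers in planar graphs*, arXiv:1706.06086 (2017).

[10] D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, *Inequalities for Shannon entropy and Kolmogorov complexity*, J. Computer and System Sciences **60** (2000), 442–464.

[11] B. Hoppe and É. Tardos, *The quickest transshipment problem*, Mathematics of Operations Research **25** (2000), 36–62.

[12] L. Fleischer and M. Skutella, *Quickest flows over time*, SIAM J. Computing **36** (2007), 1600–1630.
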